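# Multi-kernel spectral clustering: Sharp bounds on the number of kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Pan, Zhang and Zhou proved that spectral clustering with a sum of Gaussian kernels recovers a high-dimensional mixture exactly when every distance scale receives its own bandwidth and an eigengap condition holds. We determine how many bandwidths are needed. Let $R$ be the ratio of the largest to the smallest expected squared distance, $\rho$ the relative fluctuation of the distances, and $d$ the effective rank of the clusters. Up to factors $n^{\varepsilon}$, the range $R$ that $T$ kernels can always handle is
$$\Gamma^T,\qquad \Gamma=\min\{n,\ \max(\sqrt d,\ \rho^{-2/3})\}.$$
The upper bound uses an explicit rule and needs no eigengap. The lower bound holds for nondegenerate kernels even when the bandwidths, weights and embedding dimension are tuned with the true labels.

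We also show that prescribed quantiles of the pairwise distances are an expensive way to choose bandwidths. For $m$ clusters of equal size, $(1+o(1))m^2/4$ levels are necessary and sufficient. By contrast, $\lfloor m/2\rfloor$ quantiles of the nearest-neighbor distances always suffice.

## 1 Introduction

A Gaussian kernel sees the data at one length scale. When the clusters have very different scales, a natural remedy is to add several kernels. Given observations $x_1,\dots,x_n$, put $s_{ij}=\|x_i-x_j\|^2$ and
$$K_{ij}=(1-\delta_{ij})\,g(s_{ij}),\qquad g(s)=\sum_{t=1}^T\alpha_te^{-s/h_t},\qquad \alpha_t>0,\quad\sum_t\alpha_t=1. \tag{1.1}$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$, with orthonormal eigenvectors $u_j$. Multi-kernel spectral clustering (multi-KSC) chooses $r$ with $\lambda_r\ge0$ and applies $K$-means to the rows $X_i$ of
$$X=[\sqrt{\lambda_1}u_1,\dots,\sqrt{\lambda_r}u_r].$$

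Lin, Pan, Zhang and Zhou [1] take the $h_t$ to be prescribed quantiles of the $s_{ij}$. Their Theorem 3.3 gives exact recovery when a quantile falls on every scale of the data, the $r$-th eigengap has order $n$, and the embedded centers are separated. They support the need for several kernels by examples and simulations, without a lower bound. We prove three results on how far their requirements can be reduced.

First, $T$ geometrically spaced bandwidths recover every well-separated mixture whose dynamic range is polynomially below $\Gamma^T$, however many scales it has.

Second, the threshold $\Gamma^T$ is sharp. For spherical Gaussians in dimension $p\le n^2$ it equals $p^{T/2}$, and concentric clusters already attain it. Anisotropy can lower the range of one kernel from $\rho^{-1}$ to $\rho^{-2/3}$. In particular, $T+1$ kernels are strictly stronger than $T$, for every $T$.

Third, a prescribed list of fewer than $m^2/4-O(m^{3/2})$ quantile levels guarantees no larger range than a single kernel. It fails on a mixture that two kernels recover exactly.

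### 1.1 Organization

Section 2 states the bounds on the dynamic range, and Section 3 treats quantile rules. Appendix A proves the recovery guarantees. Appendix B proves the lower bounds.

### 1.2 Related works

The model and algorithm are those of [1]. Expanding kernel entries around concentrated distances goes back to El Karoui [6] and was applied to clustering by Couillet and Benaych-Georges [5]. Further guarantees for kernel spectral clustering appear in [3, 4, 13]. For the linear kernel, Löffler, Zhang and Zhou [7] dispense with eigengap conditions. The passage from row-wise bounds to exact recovery follows [1, 2].

The closest negative results concern a single similarity function. Nadler and Galun [9] show that leading eigenvectors can miss clusters of different sizes and densities. Marin et al. [8] identify density biases of kernel $K$-means, and Vankadara et al. [10] construct separated mixtures on which it fails. We use the familiar mechanism that $K$-means may prefer to merge two close clusters and split a wide one. To our knowledge, no earlier result bounds from below the number of kernels or quantile levels needed for clustering.

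Zelnik-Manor and Perona [12] derive bandwidths from nearest-neighbor distances, one for each point. Our rule in Section 3 borrows this idea but keeps the global form (1.1).

### 1.3 Notations

The sample size $n$ tends to infinity, while $m\ge2$ and $T$ are fixed. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$, $r$, or the choice of kernel. An event holds *with high probability* if its failure probability is eventually below every negative power of $n$. We write $Y\prec Y'$ if, for each $\varepsilon>0$, we have $Y\le n^\varepsilon Y'$ with high probability, uniformly in the parameters.

The misclassification rate $\mathcal M$ is minimized over relabelings. *Approximate $K$-means* means any solution with $m$ centers whose loss is within a fixed factor of the minimum and which assigns each point to a nearest center, as in [1, Lemma D.2].

## 2 Dynamic range bounds

Let $\mathcal C_1,\dots,\mathcal C_m$ partition the indices, with $n_k=|\mathcal C_k|\asymp n$. For $i\in\mathcal C_k$, let $x_i=\mu_k+A_kz_i$, where the $z_i$ are independent, centered and isotropic. Put $\Sigma_k=A_kA_k^\top$, $\tau_k=\operatorname{Tr}\Sigma_k>0$, and
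$$\theta_{k\ell}=\|\mu_k-\mu_\ell\|^2+\tau_k+\tau_\ell,$$
$$\psi_{k\ell}=\|\Sigma_k\|_F+\|\Sigma_\ell\|_F+\|A_k^\top(\mu_k-\mu_\ell)\|+\|A_\ell^\top(\mu_k-\mu_\ell)\|.$$

**Assumption 1 (concentration).** Uniformly over deterministic $a$ and $B$,
$$|\langle a,z_i\rangle|\prec\|a\|,\qquad|\langle z_i,Bz_i\rangle-\operatorname{Tr}B|\prec\|B\|_F .$$
For parameters $n^{-C}\le\rho\le n^{-c}$ and $1\le d\le\rho^{-2}$,
$$\psi_{k\ell}\lesssim\rho\,\theta_{k\ell},\qquad\|\Sigma_k\|\lesssim\tau_k/d. \tag{2.1}$$

Here $\rho$ is the control parameter of [1]. The choice $d=1$ imposes nothing further. Requiring $d\le\rho^{-2}$ loses no generality, since the second bound in (2.1) implies the first with $\rho=d^{-1/2}$.

**Assumption 2 (separation).** For $k\neq\ell$,
$$\theta_{k\ell}-\theta_{kk}\wedge\theta_{\ell\ell}=\|\mu_k-\mu_\ell\|^2+|\tau_k-\tau_\ell|\gtrsim\theta_{k\ell}.$$

Thus any two clusters are easy to tell apart at their own scale, and the only difficulty is the spread of the scales. Define
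$$R=\frac{\max_{k,\ell}\theta_{k\ell}}{\min_{k,\ell}\theta_{k\ell}},\qquad\Gamma=\min\{n,\ \max(\sqrt d,\ \rho^{-2/3})\}.$$

Having several scales does not by itself force several kernels. The example used in [1, Section 2] to motivate two kernels is solved asymptotically by one.

**Proposition 2.1 (four-cluster example).** *Let $n^c\le p\le n^C$, and consider centered Gaussian clusters in $\mathbb R^p$ with covariances $I,\ 2I,\ I/p,\ 2I/p$. With $T=r=1$ and $h_1=p/\log p$, approximate $K$-means has $\mathcal M=0$ with high probability.*

A lower bound must therefore exclude bandwidths that lie between the scales of the data.

### 2.1 Exact recovery with $T$ kernels

Let $s_-$ and $s_+$ be the smallest and largest $s_{ij}$ with $i\ne j$, and put $\hat R=s_+/s_-$. Choose
$$h_t=s_-\hat R^{\,t/T},\qquad\alpha_t=\frac1T,\qquad r=\#\Big\{j:\lambda_j\ge\frac{n}{\hat R^{1/T}\log n}\Big\}. \tag{2.2}$$

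**Theorem 2.2 (exact recovery).** *Suppose that Assumptions 1 and 2 hold and that $R^{1/T}\le n^{-\varepsilon}\Gamma$ for a fixed $\varepsilon>0$. With the choices (2.2), approximate $K$-means has $\mathcal M=0$ with high probability.*

### 2.2 A matching lower bound

**Definition 2.3 (proper and balanced kernels).** Fix $c_0\in(0,1/T]$. A kernel (1.1) is *proper* if some component satisfies $\alpha_t\ge c_0$ and $c_0s_-\le h_t\le s_+/c_0$. It is *balanced* if all weights are at least $c_0$.

The other bandwidths of a proper kernel are arbitrary. Every kernel with all bandwidths in $[s_-,s_+]$ is proper, whatever its weights. This includes every quantile rule. Balance is assumed throughout [1].

**Theorem 2.4 (lower bound).** *Let $\rho$ and $d$ be any parameters allowed in Assumption 1. Fix $T\ge1$ and $\varepsilon\in(0,1]$, and put $L=\lceil10/\varepsilon\rceil$. There is a Gaussian mixture with $m=T(L+13)+2$ clusters of equal size that satisfies Assumptions 1 and 2, has $R^{1/T}\le n^\varepsilon\Gamma$, and has the following property with high probability.*

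*Simultaneously for all proper balanced kernels with at most $T$ components and all $r$, every minimizer of the $K$-means loss satisfies*
$$\mathcal M>\frac1{10m}. \tag{2.3}$$

*Moreover:*

*(i) If $\rho\ge n^{-1/2}$, the kernel need not be balanced.*

*(ii) If $d=\rho^{-2}=p\le n^2$, one may instead use the $m=T(L+8)+2$ concentric clusters $\mathrm N(0,q^kI_p/p)$, $1\le k\le m$, with $q=p^{1/(2L)}$. Again the kernel need not be balanced.*

An exact minimizer is a valid output for every approximation factor, so the exponent in Theorem 2.2 cannot be improved. For small $\varepsilon$, Theorem 2.2 recovers the same mixture with $T+1$ kernels.

**Remark 2.1 (origin of the three terms).** The proof follows this picture. Consider clusters at scale $\gamma h$, where $h$ is the next larger bandwidth and $\gamma\ll1$.

- Two clusters that differ in radius are embedded at distance about $\gamma$.
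- Two clusters that differ in mean are separated by an eigenvalue of order $n\gamma$. The zero diagonal subtracts a constant from it, which forces $\gamma\gtrsim1/n$.
- The corresponding eigenvector is nearly a linear function. Once it is retained, a cluster at scale $h$ can acquire width $\min(d^{-1/2},\rho/\sqrt\gamma)$.

This width must be below $\gamma$, which forces $\gamma\gtrsim\min(d^{-1/2},\rho^{2/3})$. The eigenvector needed to separate one pair is what makes $K$-means merge the other.

**Remark 2.2 (scope).** Theorem 2.4 is a limit of multi-KSC, not an information-theoretic limit: the mixture in (ii) can be clustered by sorting norms. We do not treat improper kernels or the normalized Laplacian. Outside cases (i) and (ii), we make no claim for unbalanced weights.

## 3 Quantile-based bandwidth selection

In this section all clusters have size $n/m$. Let $G$ be the empirical distribution function of $(s_{ij})_{i<j}$. Algorithm 1 of [1] sets $h_t=G^{-1}(\omega_t)$, and its analysis assumes that the levels $\omega_t$ meet every scale. The next theorem gives the cost of choosing the levels without knowing the mixture.

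**Theorem 3.1 (prescribed quantiles).**

*(i) Take $T=\lfloor m^2/4\rfloor$, $\omega_t=t/(T+1)$, equal weights, and $r=\#\{j:\lambda_j\ge n/\log n\}$. Under Assumptions 1 and 2, approximate $K$-means has $\mathcal M=0$ with high probability, whatever $R$ is.*

*(ii) Let $m>16$ and $T\le(m-4\sqrt m)^2/4$. Fix any levels $\omega_1,\dots,\omega_T\in(0,1)$ and any $\varepsilon\in(0,1]$, all independent of $n$. For $n^c\le p\le n^2$, there is a Gaussian mixture satisfying Assumptions 1 and 2 with $d=\rho^{-2}=p$ and $R\le n^\varepsilon\sqrt p$ such that, with high probability, (2.3) holds for all weights, all $r$ and all $K$-means minimizers. The rule (2.2) with two kernels recovers this mixture exactly with high probability.*

The quadratic cost arises because two clusters account for only a fraction $4/m^2$ of all pairs. Counting points instead of pairs removes it.

**Theorem 3.2 (nearest-neighbor quantiles).** *Let $T=\lfloor m/2\rfloor$, and let $h_t$ be the $(2tn/m)$-th smallest of the $n$ numbers $\min_{j\ne i}s_{ij}$. Use equal weights and $r=\#\{j:\lambda_j\ge n/\log n\}$. Under Assumptions 1 and 2, approximate $K$-means has $\mathcal M=0$ with high probability, whatever $R$ is.*

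The order $m$ is optimal. By Theorem 2.4(ii) with $\varepsilon=1$, no proper kernel with $T$ components handles a certain mixture of $18T+2$ clusters.

## Appendix A. Analysis of exact recovery

Every profile in (1.1) satisfies
$$g\le1,\qquad s|g'(s)|\le1,\qquad s^2g''(s)\le1. \tag{A.1}$$
The matrix $K+I$ is positive semidefinite with unit diagonal. Hence $\lambda_n\ge-1$ and $\|X_i\|\le1$. For $i\ne i'$ we have the identity
$$(K+K_{ii'}I)(e_i-e_{i'})=a,\qquad a_j=(K_{ij}-K_{i'j})\,\mathbf 1\{j\ne i,i'\}. \tag{A.2}$$

We also use a simple rounding fact. If the embedded clusters have diameter at most $D$ and their centroids are at mutual distance $\gg D$, then approximate $K$-means is exact. Indeed, its loss is $O(nD^2)$, so every cluster has a center within distance $O(D)$. These $m$ centers are distinct, and nearest-center assignment returns the true partition.

### A.1 A recovery criterion

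Define
$$\delta(g)=\min_{k\ne\ell}\big[g(\theta_{kk}\wedge\theta_{\ell\ell})-g(\theta_{k\ell})\big].$$

**Proposition A.1 (recovery without an eigengap).** *Let Assumption 1 hold and fix $\varepsilon>0$. With high probability, the following holds for all profiles $g$ and all $\lambda_*$ with*
$$n^{1+\varepsilon}/\Gamma\le\lambda_*\le n\,\delta(g)/\sqrt{\log n}.$$
*If $r=\#\{j:\lambda_j\ge\lambda_*\}$, then approximate $K$-means is exact.*

*Proof.* We may assume $\Gamma\ge n^\varepsilon$, since otherwise no $\lambda_*$ qualifies. Put $\eta=n^{\varepsilon/2}\rho$. As $\Gamma\le n\wedge\rho^{-1}$, we have $\eta\to0$ and $1+n\eta\ll\lambda_*$.

For $i\in\mathcal C_k$, write $w_i=A_kz_i$, $\zeta_i=\|w_i\|^2-\tau_k$ and $W_{ij}=\langle w_i,w_j\rangle$. Let $\Pi$ project onto the span of the differences $\mu_k-\mu_\ell$, which has dimension less than $m$. With high probability, for all $i\in\mathcal C_k$ and $j\in\mathcal C_\ell\setminus\{i\}$,
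$$|\zeta_i|\le\eta\tau_k,\qquad|\langle\mu_k-\mu_\ell,w_i\rangle|+|W_{ij}|\le\eta\theta_{k\ell},$$
$$\|\Pi w_i\|\le n^{\varepsilon/2}\sqrt{\tau_k/d},\qquad\Big|\sum_{j\in\mathcal C_\ell\setminus\{i\}}W_{ij}\Big|\le\sqrt n\,\eta\theta_{k\ell}. \tag{A.3}$$
These bounds follow from Assumption 1 and $\|A_\ell^\top w_i\|\prec\|A_\ell^\top A_k\|_F\le\psi_{k\ell}$. For the last one, condition on $z_i$. The summands are then independent and centered, have variance $\|A_\ell^\top w_i\|^2$, and are $\prec\|A_\ell^\top w_i\|$. Truncation and Hoeffding's inequality give the claim.

This event does not depend on $g$, and we work on it. We have
$$s_{ij}=\theta_{k\ell}+\zeta_i+\zeta_j+2\langle\mu_k-\mu_\ell,w_i-w_j\rangle-2W_{ij}. \tag{A.4}$$
By (A.1), the block matrix $\bar K_{ij}=g(\theta_{k\ell})$ satisfies $\|K-\bar K\|\lesssim1+n\eta\ll\lambda_*$.

*Control of the centroids.* We have $\|XX^\top-\bar K\|\le2\lambda_*$. If $\tau_k\le\tau_\ell$, the embedded centroids therefore satisfy
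$$\langle\bar X_k,\bar X_k-\bar X_\ell\rangle=g(\theta_{kk})-g(\theta_{k\ell})+O(\lambda_*/n)\ge\delta(g)/2 .$$
Since $\|\bar X_k\|\le1$, it follows that
$$\|\bar X_k-\bar X_\ell\|\ge\delta(g)/2\ge n^\varepsilon/\Gamma. \tag{A.5}$$

*First control of the diameters.* Let $D$ be the largest embedded diameter of a cluster, attained by $i,i'\in\mathcal C_k$. For $j\in\mathcal C_\ell\setminus\{i,i'\}$, the vector in (A.2) has entries
$$a_j=g'(\theta_{k\ell})\big[\zeta_i-\zeta_{i'}+2\langle\mu_k-\mu_\ell,w_i-w_{i'}\rangle-2W_{ij}+2W_{i'j}\big]+O(\eta^2). \tag{A.6}$$
In particular, $a_j=O(\eta)$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. Since $K_{ii'}\ge0$, identity (A.2) gives
$$D\le\|\Lambda^{-1}X^\top a\|=\langle a,y\rangle,$$
where $y=X\Lambda^{-1}v$ for some unit vector $v$. This vector satisfies $\|y\|^2\le1/\lambda_*$ and $y^\top Ky=1$. Hence
$$D\lesssim\eta\sqrt{n/\lambda_*}\le n^{\varepsilon/2}\rho\sqrt\Gamma. \tag{A.7}$$

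*Second control of the diameters.* The entries of $y$ vary by at most $D/\lambda_*$ within a cluster. Replacing them by their cluster averages $\bar y_\ell$ changes $\langle a,y\rangle$ by $O(n\eta D/\lambda_*)=o(D)$. Define
$$H(\mu,\tau)=\sum_\ell n_\ell\bar y_\ell\,g(\|\mu-\mu_\ell\|^2+\tau+\tau_\ell).$$
Sum (A.6) over each cluster, using (A.3) and $|\bar y_\ell|\lesssim(n\lambda_*)^{-1/2}$. This gives
$$(1-o(1))D\le(\zeta_i-\zeta_{i'})\,\partial_\tau H+\langle w_i-w_{i'},\nabla_\mu H\rangle+O\Big(\frac{\sqrt n\eta+n\eta^2}{\sqrt{n\lambda_*}}\Big),$$
with derivatives taken at $(\mu_k,\tau_k)$. The last term is $O(\eta)$.

The kernel $g(\|\mu-\mu'\|^2+\tau+\tau')$ is smooth and positive semidefinite. In its reproducing kernel Hilbert space,
$$\|H\|^2=y^\top\bar Ky\le1+\|K-\bar K\|/\lambda_*\le2 .$$
The squared norm of a derivative functional is the corresponding mixed derivative of the kernel on the diagonal. By (A.1),
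$$|\partial_\tau H|^2\le2g''(2\tau_k)\lesssim\tau_k^{-2},\qquad\|\nabla_\mu H\|^2\le4|g'(2\tau_k)|\lesssim\tau_k^{-1}.$$
Moreover, $\nabla_\mu H$ lies in the range of $\Pi$. Thus (A.3) yields
$$D\lesssim\eta+n^{\varepsilon/2}d^{-1/2}\lesssim n^{\varepsilon/2}d^{-1/2}. \tag{A.8}$$

*Conclusion.* If $\Gamma\le\rho^{-2/3}$, use (A.7). Otherwise $\Gamma\le\sqrt d$, and we use (A.8). In both cases $D\lesssim n^{\varepsilon/2}/\Gamma$. By (A.5), the rounding fact applies. ∎

### A.2 Proof of Theorems 2.2, 3.1(i) and 3.2

With high probability, $s_{ij}=(1+o(1))\theta_{k\ell}$ uniformly. Fix $k\ne\ell$ with $\tau_k\le\tau_\ell$. By Assumption 2, any component with $h_t\gtrsim\tau_k$ and $\alpha_t=1/T$ gives
$$g(\theta_{kk})-g(\theta_{k\ell})\ge\alpha_te^{-\theta_{kk}/h_t}\big(1-e^{-(\theta_{k\ell}-\theta_{kk})/h_t}\big)\gtrsim1\wedge\frac{\theta_{k\ell}}{h_t}. \tag{A.9}$$

*Geometric bandwidths.* We have $\hat R\asymp R$, and some $t$ satisfies $\theta_{k\ell}\lesssim h_t\lesssim R^{1/T}\theta_{k\ell}$. Hence $\delta(g)\gtrsim R^{-1/T}$. Proposition A.1, applied with $\varepsilon/2$, proves Theorem 2.2.

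*Pairwise quantiles.* All squared distances within $\mathcal C_k\cup\mathcal C_\ell$ lie in $(\tau_k,4\theta_{k\ell}]$. Therefore
$$G(4\theta_{k\ell})-G(\tau_k)\ge4/m^2-o(1)>1/(T+1).$$
So some $h_t$ lies in that interval, and $\delta(g)\gtrsim1$. Since $\Gamma$ is at least a positive power of $n$, Proposition A.1 applies with $\lambda_*=n/\log n$.

*Nearest-neighbor quantiles.* Order the clusters so that $\tau_1\le\dots\le\tau_m$. For $i\in\mathcal C_k$ we have $\min_{j\neq i}s_{ij}\in[\tau_k/2,3\tau_k]$, so $h_t\asymp\tau_{2t}$. For $k<\ell$, one of $k,k+1$ is an even number $2t$, and then $\tau_k\lesssim h_t\lesssim\theta_{k\ell}$. Again $\delta(g)\gtrsim1$, and Proposition A.1 applies. ∎

### A.3 Proof of Proposition 2.1

For $i\in\mathcal C_k$, put $b_i=e^{-\tau_k/h_1}$. Its four values $p^{-1},p^{-2},p^{-1/p},p^{-2/p}$ differ pairwise by $\gtrsim1/p$.

We claim that $|K_{ij}-b_ib_j|\prec p^{-3/2}$ for $i\ne j$. If both points lie in the small-scale clusters, then $|s_{ij}-\theta_{k\ell}|/h_1\prec p^{-3/2}$. Otherwise this ratio is $\prec p^{-1/2}$ and $b_ib_j\le1/p$. This proves the claim.

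It follows that $\lambda_1\asymp n$ and $|\langle b,u_1\rangle|\asymp\sqrt n$. By (A.2),
$$(\lambda_1+K_{ii'})(u_1(i)-u_1(i'))=(b_i-b_{i'})\big(\langle b,u_1\rangle+O(1)\big)+O_\prec(\sqrt n\,p^{-3/2}).$$
The embedded clusters thus have diameter $\prec p^{-3/2}$ and mutual distance $\gtrsim1/p$. The rounding fact completes the proof. ∎

## Appendix B. Analysis of the lower bounds

### B.1 Gaussian test mixtures

All clusters have size $n_0=n/m$ and lie in $\mathbb R^m\times\mathbb R^p$, where $n^c\le p\le n^C$. A *round* cluster $\mathcal G(v,\tau)$ consists of the points $(v,\sqrt{\tau/p}\,z_i)$ with $z_i\sim\mathrm N(0,I_p)$. A *spiked* cluster has the same form, with $v$ replaced by a fixed vector times an independent variable $\xi_i\sim\mathrm N(0,1)$.

Throughout, $q$ is a parameter with $n^{c'}\le q\le(n\wedge p)^{1/3}$, and $\eta=p^{-1/2}\log n$. We keep the notation $\zeta_i=\|x_i-\mu_k\|^2-\tau_k$. Now $W_{ij}$ denotes the inner product of the last $p$ coordinates of $x_i$ and $x_j$, with $W_{ii}=0$.

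Our mixtures satisfy (2.1) with $\rho\asymp p^{-1/2}$ and $d\gtrsim p^{2/3}$. Gaussian tail bounds therefore give, with high probability,
$$|s_{ij}-\theta_{k\ell}|\lesssim\eta\theta_{k\ell},\quad|\zeta_i|\lesssim\eta\tau_k,\quad|W_{ij}|\lesssim\eta\sqrt{\tau_k\tau_\ell},\quad|\xi_i|\le\log n. \tag{B.1}$$
A standard Gaussian $n\times p$ matrix $\mathsf Z$ satisfies $\|\mathsf Z\mathsf Z^\top/p-I\|\lesssim\sqrt{n/p}+n/p$ with probability at least $1-2e^{-n}$ [11, Theorem 4.6.1]. Hence
$$\|W_{\mathcal C_k\times\mathcal C_\ell}\|\lesssim\sqrt{\tau_k\tau_\ell}\,\big(\sqrt{n/p}+n/p\big). \tag{B.2}$$

In a round cluster, let $F^\pm=\{i:\pm\zeta_i\ge\tau_k/\sqrt{2p}\}$. In a spiked cluster, let $F^\pm=\{i:\pm\xi_i\ge1/2\}$. Since $\mathbb P(\mathrm N(0,1)\ge1/2)>0.3$, each of these sets has at least $n_0/4$ elements with high probability.

We work on the intersection of these events. Everything below is deterministic, and so holds simultaneously for all kernels and all $r$.

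A *contrast* on a cluster is a unit vector
$$y=\frac{\mathbf 1_{S^+}-\mathbf 1_{S^-}}{\sqrt{2|S^+|}},\qquad S^\pm\subset F^\pm,\quad|S^\pm|=\lceil n_0/8\rceil .$$
For a set $S$, let $P_S$ project onto the vectors supported on $S$ with zero sum, and put $\kappa(S)=\|P_SX\|$.

### B.2 Technical lemmas

**Lemma B.1 (merge and split).** *Suppose that $a\ne b$ and that $\|X^\top y\|>4\kappa(\mathcal C_a\cup\mathcal C_b)$ for every contrast $y$ on some cluster $\mathcal C_k$. Then (2.3) holds for every $K$-means minimizer.*

*Proof.* The hypothesis forces $k\notin\{a,b\}$. Suppose that a minimizer $(\hat{\mathcal C}_\ell)$ misclassifies at most $n_0/10$ points. Put the origin at the embedded centroid of $\mathcal C_a\cup\mathcal C_b$, and write $\kappa=\kappa(\mathcal C_a\cup\mathcal C_b)$.

Let $V(S)=\|\sum_{i\in S}X_i\|^2/|S|$. The loss equals a constant minus the sum of $V$ over the cells. Also, $V(S)\le\kappa^2$ for $S\subset\mathcal C_a\cup\mathcal C_b$.

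Let $o_a$ be the sum of the $X_i$ over $\hat{\mathcal C}_a\setminus\mathcal C_a$, and define $o_b$ likewise. Assume $\|o_a\|\ge\|o_b\|$. Then
$$V_0:=V(\hat{\mathcal C}_a)+V(\hat{\mathcal C}_b)\le4\kappa^2+\frac{4\|o_a\|^2}{0.9\,n_0}.$$
If $o_a\neq0$, we can repartition these two cells as $\hat{\mathcal C}_a\setminus\mathcal C_a$ and the rest. Optimality then gives $10\|o_a\|^2/n_0\le V_0$. In either case, $V_0\le8\kappa^2$. Merging the two cells therefore raises the loss by at most $8\kappa^2$.

Since $1/4-1/10>1/8$, there is a contrast $y$ with $S^\pm\subset\hat{\mathcal C}_k$. One of the centroids $\bar X_{S^\pm}$ is at distance at least $\|\bar X_{S^+}-\bar X_{S^-}\|/2$ from the centroid of $\hat{\mathcal C}_k$. Making that set a new cell lowers the loss by at least
$$|S^+|\,\|\bar X_{S^+}-\bar X_{S^-}\|^2/4=\|X^\top y\|^2/2>8\kappa^2.$$
This contradicts optimality. ∎

By the Perron–Frobenius theorem, we may take $u_1\ge0$. Put $U_\ell=\sum_{j\in\mathcal C_\ell}u_1(j)\le\sqrt n$.

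**Lemma B.2 (leading eigenvector).** *Let the kernel be proper.*

*(i) Some $\ell$ satisfies $U_\ell\gtrsim\sqrt n$ and $g(4\tau_\ell)\gtrsim1$.*

*(ii) Suppose that $\mathcal C_k$ is round, and that some $\ell$ satisfies $U_\ell\gtrsim\sqrt n$ and $\tau_k|g'(\theta_{k\ell})|\gtrsim1/q$. Then every contrast $y$ on $\mathcal C_k$ satisfies*
$$\|X^\top y\|^2\gtrsim q^{-2}n/p. \tag{B.3}$$

*Proof.* We have $s_-\asymp\min_k\tau_k$. By properness, the off-diagonal entries of $K$ on the cluster with smallest $\tau_k$ are $\gtrsim1$. Hence $\lambda_1\asymp n$.

Next, $\lambda_1=u_1^\top Ku_1\le\sqrt n\sum_\ell g(\tau_\ell/2)U_\ell$. So some $\ell$ has $U_\ell\gtrsim\sqrt n$ and $g(\tau_\ell/2)\gtrsim1$. Jensen's inequality gives $g(8s)\ge g(s)^8$, which proves (i).

For (ii), let $i\in\mathcal C_k$ and $j\in\mathcal C_\ell$, with $\ell$ arbitrary. If $j\neq i$, then $s_{ij}=c_j+\zeta_i-2W_{ij}$, where $c_j=(1+O(\eta))\theta_{k\ell}$ does not depend on $i$. By (A.1),
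$$K_{ij}+g(\theta_{kk})\delta_{ij}=g(c_j)+g'(\theta_{k\ell})(\zeta_i-2W_{ij})+O(\eta^2+\eta\delta_{ij}).$$
Multiply by $y_iu_1(j)$ and sum. Using $\sum_i y_i=0$ and (B.2), we obtain
$$(\lambda_1+g(\theta_{kk}))\langle y,u_1\rangle=\langle y,\zeta\rangle\sum_\ell g'(\theta_{k\ell})U_\ell+O\big(\sqrt{n/p}+n\eta^2\big).$$
All terms of the sum have the same sign, and $\langle y,\zeta\rangle\gtrsim\tau_k\sqrt{n/p}$. The main term therefore has size $\gtrsim n/(q\sqrt p)$. It dominates the error because $q\le(n\wedge p)^{1/3}$. Finally, $\|X^\top y\|^2\ge\lambda_1\langle y,u_1\rangle^2$. ∎

Now suppose that no bandwidth lies in an interval $(h_-,h_+)$. Let $g_+$ be the part of $g$ with bandwidths at least $h_+$, and put
$$\alpha_+=g_+(0),\qquad\beta=|g_+'(0)|,\qquad M=[g_+(s_{ij})]_{i,j=1}^n,$$
where $M$ keeps its diagonal. Then
$$0\preceq M\preceq K+I,\quad\beta h_+\le\alpha_+\le1,\quad g_+''\le\beta/h_+,\quad|g_+'(s)|\asymp\beta\ \text{ for }s\lesssim h_+. \tag{B.4}$$
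If a unit vector $v$ is supported on clusters with $\tau_k\ge qh_-$, the short bandwidths are negligible:
$$\|(K+\alpha_+I)v-Mv\|\le ne^{-q/2}. \tag{B.5}$$

**Lemma B.3 (concentric pair).** *Let $\mathcal C_a,\mathcal C_b$ be round clusters with the same center and with $qh_-\le\tau_a,\tau_b\le\vartheta\le h_+$. Write $\kappa=\kappa(\mathcal C_a\cup\mathcal C_b)$. If $\alpha_+\le e^{-q/4}$, then $\kappa^2\le e^{-\sqrt q}$. Otherwise, for every $\lambda_0\in[0,1]$,*
$$\kappa^2\lesssim\lambda_0+\frac{\chi}{\lambda_0+\alpha_+}+e^{-\sqrt q},\qquad\chi=\beta\vartheta\Big(1+\frac np+\frac{n\vartheta}{h_+}\Big).$$

*Proof.* Let $v$ be a unit vector on $\mathcal C_a\cup\mathcal C_b$ with zero sum. In the first case, $\|X^\top v\|^2\le\|Kv\|\le3ne^{-q/4}$.

In the second case, expand $g_+(s)=\alpha_+-\beta s+O(\beta s^2/h_+)$. By (B.2),
$$v^\top Mv=2\beta\Big\|\sum_iv_ix_i\Big\|^2+O(n\beta\vartheta^2/h_+)\lesssim\chi .$$
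Let $E=\sum_{\lambda_j>\lambda_0}\sqrt{\lambda_j}(\lambda_j+\alpha_+)^{-1}u_ju_j^\top$. Then
$$\|X^\top v\|^2\le\lambda_0+\|E(K+\alpha_+I)v\|^2.$$
Since $0\preceq M\preceq K+I$,
$$\|EMv\|^2\le\|E(K+I)E\|\,v^\top Mv\le\frac{2\,v^\top Mv}{\lambda_0+\alpha_+}.$$
As $\|E\|^2\le1/\alpha_+$, the error in (B.5) contributes $O(n^2e^{-3q/4})$. ∎

### B.3 Proof of Theorem 2.4

*Construction.* Replace $d$ by $d\vee\rho^{-4/3}$, which does not change $\Gamma$. Put $p=\lceil\rho^{-2}\rceil$. Then $p^{2/3}\lesssim d\le p$ and $\Gamma=n\wedge\sqrt d$. Let $q=\Gamma^{1/L}$ and $J=T(L+8)+2$.

The first $J$ clusters form a ladder,
$$\mathcal C_k=\mathcal G(0,q^k),\qquad1\le k\le J.$$
For each $t=0,\dots,T-1$ we add a block of five clusters. Put $o=t(L+8)$ and
$$\vartheta_A=q^{o+2},\qquad\vartheta_B=q^{o+8},\qquad\vartheta_Z=\Gamma\vartheta_B=q^{o+L+8}.$$
Choose coordinate vectors $e,e'\in\mathbb R^m$ used by no other block. The block consists of
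$$A^\pm=\mathcal G(\pm\sqrt{\vartheta_A}\,e,\vartheta_A),\qquad B^\pm=\mathcal G(\pm\sqrt{\vartheta_B}\,e',\vartheta_B),$$
and a spiked cluster $Z$ with points
$$\big(\sqrt{\vartheta_Z/d}\;\xi_ie',\ \sqrt{2\vartheta_Z/p}\;z_i\big).$$
If $\sqrt d>n$, omit the spike, so that $Z=\mathcal G(0,2\vartheta_Z)$.

Assumption 2 is immediate, as are $\|\Sigma_k\|\lesssim\tau_k/d$ and $\|\Sigma_k\|_F\lesssim\rho\tau_k$. The only nonzero mean terms in $\psi_{k\ell}$ couple a spiked $Z$ to its own $B^\pm$. They equal
$$\sqrt{\vartheta_B\vartheta_Z/d}=d^{-3/4}\vartheta_Z\le\rho\vartheta_Z.$$
So Assumption 1 holds. Finally, $R\asymp q^{J-1}\le(q^9\Gamma)^T$ and $q^{10}\le n^\varepsilon$.

*A wide cluster.* Take $\ell$ from Lemma B.2(i). We have $\theta_{1\ell}\le3\tau_\ell$. If $\ell\ne1$, the eigenvector equation gives $\lambda_1U_1\ge n_0\,g(4\tau_\ell)U_\ell$. In either case, $U_1\gtrsim\sqrt n$.

The bandwidth $h$ in the definition of properness satisfies $q^k\lesssim h\lesssim q^{k+1}$ for some $1\le k\le J$. Hence $\tau_k|g'(\theta_{k1})|\gtrsim1/q$, and (B.3) holds on $\mathcal C_k$. By Lemma B.1, we are done if two clusters satisfy
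$$\kappa^2\ll q^{-2}n/p. \tag{B.6}$$

*An interval without bandwidths.* Consider the $T$ intervals $(q^o,q^{o+L+8})$ and the interval $(q^{J-2},\infty)$. They are disjoint, so one of them contains no bandwidth. If it is the last, then $\alpha_+=0$, and Lemma B.3 gives (B.6) for $\mathcal C_{J-1}\cup\mathcal C_J$.

Otherwise, fix a block whose interval is free, and take $h_-=q^o$ and $h_+=\vartheta_Z$. Lemma B.3 applies to $\mathcal C_{o+1}\cup\mathcal C_{o+2}$ with $\vartheta=\vartheta_A$. We may therefore assume $\alpha_+>e^{-q/4}$. Put
$$\nu_A=n\beta\vartheta_A,\qquad\nu_B=n\beta\vartheta_B=q^6\nu_A.$$

*Entries of $M$ on a symmetric pair.* Consider either pair $A^\pm$ or $B^\pm$, with its scale $\vartheta$. For distinct $i,j$ in the pair,
$$M_{ij}=g_+(2\vartheta)+O(\eta\beta\vartheta)\quad\text{or}\quad M_{ij}=g_+(6\vartheta)+O(\eta\beta\vartheta), \tag{B.7}$$
according to whether their signs agree or differ.

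Now let $j,j'$ lie in the pair and let $i\in\mathcal C_k$ lie outside it. By (B.1),
$$|M_{ij}-M_{ij'}|\lesssim\eta\big(\vartheta+\sqrt{\vartheta\tau_k}\big)\,|g_+'(\tau_k/2)|\lesssim\eta\sqrt{\beta\vartheta}. \tag{B.8}$$
Here we used $|g_+'(s)|\le\beta\wedge s^{-1}$ and $\beta\vartheta\le1$. There is one exception. For the pair $B^\pm$ and $i\in Z$, the spike adds $O(\beta\sqrt{\vartheta_B\vartheta_Z/d}\,\log n)$ to this bound.

We distinguish two cases according to the embedding dimension.

*Case 1: $\lambda_r+\alpha_+\ge q^3\nu_A$.* We show that $A^+$ and $A^-$ collapse. Let $P=P_{A^+\cup A^-}$. On this pair $M_{ij}=\alpha_++O(\beta\vartheta_A)$, and by (B.7) the column sums within the pair agree up to $O(\eta\nu_A)$. Together with (B.8), this gives
$$\|PMP\|\lesssim\nu_A,\qquad\|PM(I-P)\|\lesssim\eta\sqrt{n\nu_A}.$$
With $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$, we have $PX=P(K+\alpha_+I)X(\Lambda+\alpha_+I)^{-1}$. By (B.5),
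$$\|PX\|\lesssim\frac{\nu_A}{\lambda_r+\alpha_+}\|PX\|+\frac{\eta\sqrt{n\nu_A}+ne^{-q/2}}{\sqrt{\lambda_r+\alpha_+}}.$$
The first term on the right can be absorbed. Hence $\|PX\|^2\lesssim q^{-3}n\eta^2$, which gives (B.6).

If $\Gamma=n$, then $\nu_A=q^{-6}\beta\vartheta_Z\le q^{-6}\alpha_+$, so Case 1 always occurs.

*Case 2: $\lambda_r+\alpha_+<q^3\nu_A=q^{-3}\nu_B$.* Now $\Gamma=\sqrt d<n$, and the spike is present. Put
$$\sigma^2=n\beta\vartheta_Z/d=\nu_B/\sqrt d.$$
For the pair $\mathcal C_{o+1}\cup\mathcal C_{o+2}$, the quantity in Lemma B.3 satisfies
$$\chi\lesssim\beta\vartheta_A\,n/\sqrt d=q^{-6}\sigma^2. \tag{B.9}$$
If the kernel is balanced, then $\alpha_+\ge c_0$, and we take $\lambda_0=0$. If instead $\rho\ge n^{-1/2}$, then $p\le n$, and we take $\lambda_0=q^{-3}$. In both situations,
$$\kappa(\mathcal C_{o+1}\cup\mathcal C_{o+2})^2\lesssim q^{-3}(n/p+\sigma^2). \tag{B.10}$$
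If $\sigma^2\le n/p$, this gives (B.6). So assume $\sigma^2>n/p$. By (B.10) and Lemma B.1, it remains to prove that
$$\|X^\top y\|\gtrsim\sigma\quad\text{for every contrast }y\text{ on }Z. \tag{B.11}$$

First note that
$$\lambda_r+1\lesssim q^{-3}\nu_B. \tag{B.12}$$
For balanced kernels this follows from $\alpha_+\ge c_0$. For $p\le n$ it follows from $\nu_B=\sqrt d\,\sigma^2>\sqrt d\ge q^3$.

*Control of the discarded eigenvectors.* Let $f=(\mathbf 1_{B^+}-\mathbf 1_{B^-})/\sqrt{2n_0}$. By (B.5), (B.7) and (B.8), including its exception, we have $Kf=\nu f+b$ with
$$\nu=(n_0-1)g_+(2\vartheta_B)-n_0\,g_+(6\vartheta_B)\asymp\nu_B,$$
$$\|b\|\lesssim\sqrt{\nu_B}\,(\sqrt n\,\eta+\sigma\log n)\lesssim\sigma\sqrt{\nu_B}\,\log n\ll\nu_B.$$
The estimate for $\nu$ uses (B.4) and $\nu_B\gg1$.

Let $\Pi^\perp$ project onto the span of $u_{r+1},\dots,u_n$. On its range, $K$ has norm at most $\lambda_r+1$. By (B.12), $\|\Pi^\perp f\|\lesssim\|b\|/\nu_B$. Consequently,
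$$\|K\Pi^\perp f\|\lesssim q^{-3}\|b\|\ll\sigma\sqrt{\nu_B},\qquad\|X^\top f\|^2\le\|Kf\|\lesssim\nu_B. \tag{B.13}$$

*Control of the coupling to the spike.* Let $i\in Z$ and $j\in B^\pm$. Then
$$s_{ij}=\|x_i\|^2+\|x_j\|^2-2W_{ij}\mp2\sqrt{\vartheta_B\vartheta_Z/d}\;\xi_i=(1+O(\eta))\,\theta,$$
where $\theta\asymp\vartheta_Z$ is the same for both signs. Expand $g_+$ at $\theta$. The terms that depend on only one index cancel, because $y$ and $f$ have zero sum. Thus
$$y^\top Mf=2|g_+'(\theta)|\Big(\sqrt{2n_0\vartheta_B\vartheta_Z/d}\;\langle y,\xi\rangle+y^\top Wf\Big)+O(n\beta\vartheta_Z\eta^2).$$
Since $\langle y,\xi\rangle\gtrsim\sqrt n$, the first term is at least a constant times
$$n\beta\sqrt{\vartheta_B\vartheta_Z/d}=\sigma\sqrt{\nu_B}.$$
Relative to this quantity, the $W$ term is $O(\sqrt{d/(np)}+\sqrt d/p)$ by (B.2), and the remainder is $O(d^{3/4}\eta^2)$. Both tend to zero because $d\le p$. By (B.5), $y^\top Kf\gtrsim\sigma\sqrt{\nu_B}$.

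*Conclusion.* Combining this with (B.13), we obtain
$$\sqrt{\nu_B}\,\|X^\top y\|\gtrsim y^\top XX^\top f=y^\top Kf-y^\top K\Pi^\perp f\gtrsim\sigma\sqrt{\nu_B}.$$
This proves (B.11), and with it the main assertion and (i).

For (ii), keep only the ladder. The wide cluster and the free interval are found as before. We have $d=p\le n^2$ and $\beta\vartheta_Z\le\alpha_+$, so (B.9) gives $\chi/\alpha_+\lesssim q^{-6}n/p$. Lemma B.3 with $\lambda_0=0$ then gives (B.6), for arbitrary weights and every $r$. ∎

### B.4 Proof of Theorem 3.1(ii)

*A window without levels.* Put $m'=m-4\sqrt m$. There are more than $m'^2/4$ disjoint windows $[N,N+4)$ with $N\in4\mathbb Z$ and $0\le N\le m'^2$. Choose one that contains none of the numbers $m^2\omega_t$.

Let $b_1=\lfloor\sqrt N\rfloor$, so that $N-b_1^2\le2m$. By Lagrange's four-square theorem, $N=b_1^2+\dots+b_5^2$ with nonnegative integers $b_j$. By the Cauchy–Schwarz inequality,
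$$\bar b:=b_1+\dots+b_5\le m'+2\sqrt{2m}\le m-3.$$

*Construction.* Let $q=p^{\varepsilon/20}$ and $Q=q^6\sqrt p$. The mixture consists of the following round clusters:

- the clusters $\mathcal G(\sqrt Q\,e_j,2^k)$ for $1\le j\le5$ and $1\le k\le b_j$;
- a middle pair $\mathcal G(0,q^2)$ and $\mathcal G(0,2q^2)$;
- the clusters $\mathcal G(0,2^kQ)$ for $1\le k\le m-\bar b-2$.

Assumptions 1 and 2 hold, and $R\asymp Q\ll n^\varepsilon\sqrt p$. Since $R^{1/2}\lesssim p^{2/5}$ and $\Gamma=\sqrt p$, Theorem 2.2 applies with two kernels.

*Location of the quantiles.* Exactly $N$ ordered pairs $(k,\ell)$ have $\theta_{k\ell}\asymp1$. Four have $\theta_{k\ell}\asymp q^2$, and all others have $\theta_{k\ell}\asymp Q$. Counting pairs of points gives
$$G(q)\to\frac N{m^2},\qquad G(Q/q)=\frac{(N+4)n_0-(\bar b+2)}{m^2n_0-m}<\frac{N+4}{m^2}.$$
The strict inequality holds because $N+4\le(\bar b+2)^2<m(\bar b+2)$. By the choice of the window, every bandwidth has order $1$ or order $Q$.

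*Conclusion.* Apply Lemma B.3 to the middle pair, with $h_-=q$, $h_+=Q/q$, $\vartheta=2q^2$ and $\lambda_0=0$. Since $\sqrt p\le n$, it gives
$$\kappa^2\lesssim\frac{q^2}{h_+}\cdot\frac n{\sqrt p}=q^{-3}\,\frac np.$$

The kernel is proper, so we may take $\ell$ from Lemma B.2(i). Since $g(4\tau_\ell)\gtrsim1$, some component has $\alpha_t\gtrsim1$ and $h_t\gtrsim\tau_\ell$. If $h_t\asymp1$, take $k=\ell$. If $h_t\asymp Q$, take $\mathcal C_k=\mathcal G(0,2Q)$. In both cases $\tau_k|g'(\theta_{k\ell})|\gtrsim1$, so (B.3) holds on $\mathcal C_k$. Lemma B.1 now gives (2.3). ∎
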